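# How Small Can the Grounding Admittance in the Y-Bus Be? A Sharp Threshold for the Z-Bus Load-Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—A singular three-phase bus admittance matrix (Y-Bus) is routinely made invertible by a small fictitious admittance $\epsilon$ to ground. This paper asks whether $\epsilon$ can be both small enough for the load-flow to be accurate and large enough for the Z-Bus method to converge. If no load responds to a null vector of the Y-Bus, the limit $\epsilon\to0$ is regular. If an ungrounded zone contains a wye constant-power load, the spectral radius of the iteration grows at least like $\epsilon^{-1/2}$. For one lightly loaded and nearly balanced zone, the iteration has a scaling limit that is independent of the topology and yields the exact stability threshold. When load unbalance dominates, the required admittance is proportional to the square root of the unbalance, and every stable choice of $\epsilon$ gives a relative error of asymptotically at least $1-1/\sqrt3\approx42\%$ in the neutral displacement. This constant is sharp. Compensation currents and damping cannot remove the obstruction, but one scalar correction per iteration restores local convergence at $\epsilon=0$.

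## I. Introduction

The Z-Bus method [2] underlies 1) distribution system simulators [4]; 2) certificates of existence and uniqueness of load-flow solutions [5]–[7]; and 3) linear load-flow models [7]. It needs an invertible Y-Bus. Delta and ungrounded-wye windings can create *floating zones*, which have no path to ground and make the Y-Bus singular.

The usual remedy connects a small admittance $\epsilon$ from such windings to ground [3]. Bazrafshan and Gatsis [1] proved that this restores invertibility. They also observed on four test feeders that the computed voltages settle as $\epsilon$ decreases. Whether this must happen, and whether the result solves the original network, are the questions considered here.

Further invertibility conditions are given in [8], [9]. The undetermined zero-sequence voltage is handled by a modified factorization in [10], by separating sequence components in [11], and by a pseudoinverse in [12]. The convergence conditions of [5]–[7] are sufficient only. For a floating zone with wye constant-power loads, they require a grounding admittance comparable to the entire wye load. Such loads are known to admit several solutions with different neutral voltages [13], and the effect of grounding on these solutions is studied in [14]. Multiplicity itself is therefore not new. What appears to be missing is a necessary and sufficient condition on $\epsilon$, together with the error that this condition forces.

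This paper makes three contributions. First, it separates the loads for which $\epsilon\to0$ is harmless from those for which it destabilizes the Z-Bus method. This part allows any topology, loading level, and number of floating zones.

Second, it finds the asymptotically exact threshold for one floating zone, and the smallest error compatible with stability. When unbalance dominates, the iteration reduces to $\omega\mapsto\bar\omega^2+c$. This family defines the Mandelbar set, or tricorn, whose deltoid-shaped fixed-point region is known [15]. The use of orientation counts and Fatou's theorem for equations of this kind is borrowed from work on gravitational lensing [16]. The reduction of a lossy network to this family, and its consequences for load-flow, are the new steps.

Third, it shows that a broad class of admittance-based iterations is unstable at the true solutions, and gives a corrected iteration that converges to them locally.

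*Paper organization:* Section II sets up the model. Section III treats the limit $\epsilon\to0$, and Section IV derives the threshold. Section V covers accuracy and other iterations. Section VI gives examples, and Section VII concludes. Three lemmas are proved in the Appendix.

## II. Network Model and Notation

A bar denotes entrywise conjugation, and $*$ denotes conjugate transposition. Division and powers of vectors are entrywise. Unmarked norms are infinity norms.

Let $v\in\mathbb C^J$ collect the non-slack phase voltages. Let $Y$ be the unmodified Y-Bus of [1], including constant-impedance loads, and let $b=Y_{\rm NS}v_{\rm S}$ be the slack term. The modification replaces $Y$ by $Y+\epsilon E$ and $b$ by $b+\epsilon e$, with $E$ and $e$ fixed.

Each remaining load branch $l$ has voltage $u_l=c_l^Tv$. The vector $c_l$ is a coordinate vector for a wye branch and a difference of two coordinate vectors for a delta branch. Parallel branches are merged. Branch $l$ draws the current

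$$f_l(u_l)=\overline{s_l/u_l}+i_l\,u_l/|u_l|,\qquad (s_l,i_l)\neq(0,0).$$

With $C=[c_l]$ and $Z=(Y+\epsilon E)^{-1}$, the current mismatch and the Z-Bus map are

$$F_\epsilon(v)=(Y+\epsilon E)v+b+\epsilon e+Cf(C^Tv),\qquad T_\epsilon(v)=v-ZF_\epsilon(v). \tag{1}$$

The following assumptions hold throughout.

**A1)** $Y$ is symmetric and singular, and $\operatorname{Re}Y\succeq0$. Every real null vector $x$ of $\operatorname{Re}Y$ satisfies $Yx=0$ and $x^Tb=0$.

**A2)** $E$ is real, symmetric, positive semidefinite, and positive definite on $\ker Y$. The parameter $\epsilon$ lies in a fixed interval $[0,\epsilon_0]$.

Apart from line charging, the lines, lossy transformers, and ideal-regulator edges of [1] have admittance blocks $A^T\Theta A$, with $A$ real and $\operatorname{Re}\Theta\succ0$. Hence A1 holds for a singular Y-Bus whose floating zones have no purely reactive shunts to ground. Definiteness in A2 amounts to $\operatorname{Re}Y+\epsilon E\succ0$, which is the conclusion of [1, Thm. 2]. Real $\epsilon$ is also the choice made in the experiments of [1].

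Let $K$ be a real basis matrix of $\ker Y$ with $K^TEK=I$. Lemma 1 gives

$$Z=\epsilon^{-1}KK^T+Z_{\rm r},\qquad T_\epsilon(v)=w-ZCf(C^Tv), \tag{2}$$

where $Z_{\rm r}$ and the no-load voltage $w$ are smooth in $\epsilon$, including at $\epsilon=0$. Branch $l$ is called *exposed* if $K^Tc_l\ne0$.

A fixed point of an iteration is *attracting* if the real Jacobian there has spectral radius below 1, and *unstable* if the radius exceeds 1. Fix any $\Lambda\ge4$. Solutions are sought with load voltages in

$$\mathcal B=\{u:\ \Lambda^{-1}\le|u_l|\le\Lambda\text{ for all }l\}.$$

## III. The Z-Bus Method as $\epsilon$ Tends to Zero

**Theorem 1.** *Suppose no branch is exposed. Then $T_\epsilon$ extends smoothly to $\epsilon=0$, and the fixed points of $T_0$ are the solutions of $F_0(v)=0$ with $K^T(Ev+e)=0$. If such a point $v_0$ is attracting, then for small $\epsilon$ the map $T_\epsilon$ is a contraction near $v_0$, with neighborhood and modulus independent of $\epsilon$. Its fixed point there is $v_0+O(\epsilon)$.*

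*Proof:* Since $K^TC=0$, (2) becomes $T_\epsilon(v)=w-Z_{\rm r}Cf(C^Tv)$, which is smooth at $\epsilon=0$. Lemma 1 identifies the fixed points. Choose a norm in which $T_0'(v_0)$ has norm below 1. By continuity, $\|T_\epsilon'\|\le q_0<1$ on a fixed ball around $v_0$ for small $\epsilon$. Since $T_\epsilon(v_0)-v_0=O(\epsilon)$, the ball is invariant, and the contraction principle applies. ∎

In this case, the normalization $K^T(Ev+e)=0$ can be met by adding a null vector, without changing any load voltage. Exposed loads behave differently.

**Theorem 2.** *Fix the network and loads. There is $c_0>0$ such that, for all small $\epsilon>0$ and all $v$ with $C^Tv\in\mathcal B$, the spectral radius $\rho$ of $T'_\epsilon(v)$ satisfies the following.*

*(a) If some exposed branch has $i_l\ne0$, and all such branches have $\operatorname{Re}i_l>0$, then $\rho\ge c_0/\epsilon$.*

*(b) Suppose all exposed branches have $i_l=0$. If the set $\{c_l:c_l^Tk\ne0\}$ is nonempty and linearly independent for some real null vector $k$, then $\rho\ge c_0/\sqrt\epsilon$.*

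Linear independence is automatic for wye branches. Under (a) or (b), every solution in $\mathcal B$ is therefore unstable for small $\epsilon$, however light the load.

*Proof:* The derivative is $L:x\mapsto-ZGx+ZH\bar x$, where

$$G=C\operatorname{diag}\Big(\frac{i_l}{2|u_l|}\Big)C^T,\qquad H=C\operatorname{diag}\Big(\overline{s_l/u_l^2}+\frac{i_lu_l^2}{2|u_l|^3}\Big)C^T .$$

In case (a), its real trace is

$$\operatorname{tr}L=-2\operatorname{Re}\operatorname{tr}(ZG)=-\epsilon^{-1}\sum_l\frac{\operatorname{Re}i_l}{|u_l|}\|K^Tc_l\|_2^2+O(1).$$

The claim follows from $|\operatorname{tr}L|\le2J\rho$.

In case (b), $K^TG=0$, so $ZG$ is bounded. Thus $\operatorname{tr}L^2=2\operatorname{Re}\operatorname{tr}(ZH\bar Z\bar H)+O(1)$. Put $X=HK$. By (2) and the symmetry of $H$ and $Z_{\rm r}$,

$$\operatorname{tr}(ZH\bar Z\bar H)=\epsilon^{-2}\|K^TX\|_F^2+2\epsilon^{-1}\operatorname{tr}\big(X^*(\operatorname{Re}Z_{\rm r})X\big)+O(1).$$

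Lemma 1 gives $KK^T+\operatorname{Re}Z_{\rm r}\succeq\lambda I$ with $\lambda>0$. For $\epsilon\le1/2$, the right-hand side is therefore at least $2\lambda\epsilon^{-1}\|X\|_F^2-O(1)$. Independence keeps $Hk=\sum_l\overline{s_l/u_l^2}\,(c_l^Tk)c_l$, and hence $X$, uniformly away from zero on $\mathcal B$. Finally, $|\operatorname{tr}L^2|\le2J\rho^2$. ∎

**Remark 1.** A null vector crosses a step-voltage regulator through its gain matrix $A_{\rm v}$. The closed-delta and open-delta gains of [1] fix $(1,1,1)^T$, so they do not expose delta loads. A wye regulator with unequal taps inside a floating zone can expose them.

## IV. The Convergence Threshold

### A. Reduction to the neutral displacement

The following assumption applies from here on.

**A3)** The space $\ker Y$ is spanned by the indicator vector $k$ of the phases of one floating zone. All $i_l$ vanish, and the set $\mathcal W$ of wye branches in the zone is nonempty.

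Then $\kappa=C^Tk$ is the indicator vector of $\mathcal W$. Define

$$\gamma=k^TEk,\qquad y=\gamma\epsilon,\qquad M=C^TZ_{\rm r}C,\qquad z=k^T(Ev+e)/\gamma .$$

Here $y$ is the total fictitious admittance of the zone, and $z$ is its *neutral displacement*. By Lemma 1, for every $\epsilon\ge0$ the load-flow equations are equivalent to

$$u=C^Tw+z\kappa-M\,\overline{s/u}, \tag{3a}$$

$$yz+\kappa^T\overline{s/u}=0. \tag{3b}$$

Let $S=\sum_{l\in\mathcal W}|s_l|$ and $\xi=\|M\operatorname{diag}(s)\|$. The latter measures the voltage drop with $z$ held fixed.

Suppose $1/2\le|c_l^Tw|\le2$ for all $l$, $|z|\le1/8$, and $\xi$ is small. The right-hand side of (3a) then maps $\mathcal B$ into itself with Lipschitz constant $\Lambda^2\xi<1$. Hence (3a) has a unique solution $u(z)\in\mathcal B$, which is smooth by the implicit function theorem. Write $u^\circ=u(0)$, and define

$$D(u)=\operatorname{diag}\big(\overline{s/u^2}\big),\qquad a(u)=\kappa^TD\kappa,\qquad \beta(u)=\kappa^TD\bar M\bar D\kappa,$$

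$$m_n=\sum_{l\in\mathcal W}\frac{s_l}{(u^\circ_l)^{n+1}},\qquad p(z)=m_0-m_1z+m_2z^2,\qquad\beta=\beta(u^\circ).$$

The number $|m_0|$ is the current that a solid ground would carry, and $m_2$ is close to the total wye load. The number $\beta$ measures a feedback loop. A displacement draws negative-sequence current, and the resulting voltage drop draws zero-sequence current.

### B. The scaling regime

Consider a sequence of problems satisfying A1–A3. The network, its size, the loads, and $\epsilon$ may all vary. Put

$$h=\max\{y,\ |\beta|,\ |m_1|,\ \sqrt{S|m_0|}\}/S .$$

**A4)** Along the sequence:

- (i) $1/2\le|c_l^Tw|\le2$ for all $l$, and $\max_{l\in\mathcal W}|(c_l^Tw)^3-1|\to0$;
- (ii) $|m_2|/S$ is bounded away from zero;
- (iii) $\xi\to0$, $0<h\to0$, and $\xi^2=o(h)$.

Part (i) asks for asymptotically balanced no-load voltages in the zone, with a suitable angle reference. Part (ii) prevents generation from canceling load. Part (iii) describes light loading, small unbalance, and weak grounding.

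On a fixed network with $\|s\|_1=O(S)$, the requirement $\xi^2=o(h)$ follows from the others. Indeed, Lemma 1 gives $\operatorname{Re}\beta+|m_1|^2/\gamma\ge\lambda\|CD(u^\circ)\kappa\|_2^2\gtrsim S^2$, so $h\gtrsim S\gtrsim\xi$.

Passing to a subsequence, assume that

$$\Big(\frac y{Sh},\frac\beta{Sh},\frac{m_0}{Sh^2},\frac{m_1}{Sh},\frac{m_2}{S}\Big)\to(\hat y,\hat\beta,\hat m_0,\hat m_1,\hat m_2).$$

Define

$$\hat p(\zeta)=\hat m_0-\hat m_1\zeta+\hat m_2\zeta^2,\quad \eta=\hat y-\hat\beta,\quad \zeta_c=\frac{\hat m_1}{2\hat m_2},\quad r=\eta\zeta_c+\overline{\hat p(\zeta_c)}.$$

If $\eta\ne0$, choose $\alpha\neq0$ and define $c$ by

$$\eta\alpha=-\overline{\hat m_2\alpha^2},\qquad c=-\frac r{\eta\alpha},\qquad\text{so that}\quad|c|=\frac{|r\hat m_2|}{|\eta|^2}. \tag{4}$$

If $\eta=0\ne r$, put $c=\infty$. The relevant region is the open deltoid

$$\mathcal D=\{\omega-\bar\omega^2:\ |\omega|<1/2\}.$$

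The three choices of $\alpha$ rotate $c$ by multiples of $120^\circ$, which preserve $\mathcal D$.

**Theorem 3.** *Assume A1–A4 and $(\eta,r)\ne(0,0)$. Statements (a) and (b) hold for all sufficiently late members of the sequence. Their solution counts include $\epsilon=0$, and stability refers to the Z-Bus map with $\epsilon>0$.*

*(a) If $c$ lies outside the closure of $\mathcal D$, there are exactly two solutions with $u\in\mathcal B$. Both are unstable.*

*(b) If $c\in\mathcal D$, there are exactly four. Three are unstable. The fourth is attracting if $|\hat\beta|<\hat y$ and unstable if $|\hat\beta|>\hat y$.*

*(c) Suppose $\hat y>0$, and start the Z-Bus method from $u^\circ$. For each fixed $t\ge1$, the displacement of iterate $t$ satisfies $z_t/h\to\zeta_t$, where*

$$\hat y\,\zeta_{t+1}=-\overline{\hat p(\zeta_t)}+\hat\beta\,\zeta_{t-1},\qquad\zeta_0=\zeta_{-1}=0. \tag{5}$$

Apart from borderline cases, an attracting solution thus exists if and only if $c\in\mathcal D$ and $\hat y>|\hat\beta|$. Recursion (5) is a Hénon-type map with a conjugated quadratic term.

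*Proof:* All implied constants are independent of the network size.

*Step 1: Expansion.* Let $(u,z)$ satisfy (3a) with $u\in\mathcal B$. Then $z=O(1)$. Put $D^\circ=D(u^\circ)$ and

$$x=u-u^\circ-z\kappa=-M\,\overline{(s/u-s/u^\circ)} .$$

From $\|x\|\le\Lambda^2\xi(|z|+\|x\|)$ we get $\|x\|=O(\xi|z|)$. Expanding $1/u$ about $u^\circ$ then gives

$$x=MD^\circ\kappa\,\bar z+O(\xi^2|z|+\xi|z|^2). \tag{6}$$

For $l\in\mathcal W$, the number $u_l^\circ+z=u_l-x_l$ is bounded away from zero. Therefore

$$\frac1{u_l}=\frac1{u_l^\circ+z}-\frac{x_l}{(u_l^\circ)^2}+O(\xi|z|^2). \tag{7}$$

Let $g(z)=\sum_{\mathcal W}s_l/(u_l^\circ+z)$, and let $\Phi$ denote the left-hand side of (3b). Equations (6) and (7) yield

$$\Phi=(y-\beta)z+\overline{g(z)}+O(S\xi^2|z|+S\xi|z|^2). \tag{8}$$

The geometric series with its exact remainder gives

$$(1+z^3)g(z)=p(z)+z^3\sum_{\mathcal W}\frac{s_l\big(1-(u_l^\circ)^{-3}\big)}{u_l^\circ+z}=p(z)+o(S|z|^3). \tag{9}$$

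The last equality uses A4(i) and $u^\circ=C^Tw+O(\xi)$.

*Step 2: Location of all solutions.* If $\Phi=0$, then (8) and (9) give $|p(z)|=O(Sh|z|)+o(S|z|^2)$. Consequently,

$$|m_2||z|^2=O(Sh^2+Sh|z|)+o(S|z|^2).$$

By A4(ii), every solution in $\mathcal B$ has $z=O(h)$.

*Step 3: Counting.* Take $u=u(h\zeta)$, with $\zeta$ in a bounded set. By (8) and (9), uniformly on that set,

$$\frac{\Phi}{Sh^2}\to\hat\Phi(\zeta)=\eta\zeta+\overline{\hat p(\zeta)} .$$

Also, $\overline{a(u)}=m_1-2m_2z+o(Sh)$ and $\beta(u)=\beta+O(S\xi h)$. The matrix $\Gamma$ of Lemma 2 therefore satisfies

$$\frac{\Gamma(\tau)}{Sh}\to\begin{bmatrix}\tau\hat\beta&\hat a\\ \overline{\hat a}&\tau\overline{\hat\beta}\end{bmatrix},\qquad\hat a=-\overline{\hat p'(\zeta)}, \tag{10}$$

uniformly for bounded $\tau$ and $\zeta$. The remainder in that lemma is $O(S\xi^2)=o(Sh)$.

Differentiating (3a) and $\Phi$ gives $du=\kappa\,dz+MD\,\overline{du}$ and $d\Phi=y\,dz-\kappa^TD\,\overline{du}$. Thus the derivative of $(\Phi,\bar\Phi)$ with respect to $(z,\bar z)$ is $yI-\Gamma(1)$. By (10), the convergence to $\hat\Phi$ holds in $C^1$ on bounded sets. The limiting Jacobian determinant is $|\eta|^2-|\hat a|^2$.

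If $\eta\ne0$, substitute $\zeta=\zeta_c+\alpha\omega$. Then

$$\hat\Phi=\eta\alpha(\omega-\bar\omega^2-c),\qquad|\hat a|=2|\eta||\omega|. \tag{11}$$

By Lemma 3, case (a) has two zeros, both with $|\hat a|>|\eta|$. Case (b) has three such zeros and one with $|\hat a|<|\eta|$. If $\eta=0\ne r$, then $\hat p$ has two simple zeros, again with $|\hat a|>|\eta|$. All these zeros are nondegenerate. Step 2 and $C^1$ convergence give the stated counts.

*Step 4: Stability.* By Lemma 2, the eigenvalues of modulus at least 1 are the reciprocals of the zeros of $\chi(\tau)=\det(yI-\tau\Gamma(\tau))$ in $|\tau|\le1$. By (10),

$$\frac{\chi(\tau)}{(Sh)^2}\to\hat\chi(\tau)=\hat y^2-\big(2\hat y\operatorname{Re}\hat\beta+|\hat a|^2\big)\tau^2+|\hat\beta|^2\tau^4 .$$

If $|\hat a|>|\eta|$, then eventually $\chi(1)<0<\chi(0)$. Hence $\chi$ has a zero in $(0,1)$, and the solution is unstable.

If $|\hat\beta|>\hat y$, the product of the four roots of $\hat\chi$ has modulus $\hat y^2/|\hat\beta|^2<1$. Hurwitz's theorem gives a zero of $\chi$ in the open unit disc, so the solution is unstable.

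Finally, suppose $|\hat a|<|\eta|$ and $|\hat\beta|<\hat y$. The real quadratic

$$\hat y^2\nu^2-\big(2\hat y\operatorname{Re}\hat\beta+|\hat a|^2\big)\nu+|\hat\beta|^2$$

takes the positive values $|\eta|^2-|\hat a|^2$ at $\nu=1$ and $|\hat y+\hat\beta|^2+|\hat a|^2$ at $\nu=-1$. Its roots have product in $[0,1)$, so both lie in the open unit disc. Thus $\hat\chi$, and eventually $\chi$, has no zero in $|\tau|\le1$. The solution is attracting.

*Step 5: Iterates.* Write $u[t]=u^\circ+z_t\kappa+x_t$, with $z_0=0$ and $x_0=0$. By (2), the iteration is exactly

$$z_{t+1}=-y^{-1}\kappa^T\overline{s/u[t]},\qquad x_{t+1}=-M\,\overline{(s/u[t]-s/u^\circ)}. \tag{12}$$

Set $z_{-1}=0$. Inductively, $z_t=O(h)$ and $x_t=O(\xi h)$, because the expansions of Step 1 give

$$x_{t+1}=MD^\circ\kappa\bar z_t+O(\xi^2h+\xi h^2),\qquad yz_{t+1}=-\overline{p(z_t)}+\beta z_{t-1}+o(Sh^2).$$

Division by $Sh^2$ proves (5). ∎

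## V. Consequences and Extensions

### A. The square-root law and the unavoidable error

This subsection compares the modified and unmodified networks when load unbalance dominates. In its statements, $m_0,m_1,m_2$ are evaluated at $\epsilon=0$.

**A4′)** The network is fixed. At $\epsilon=0$, it has $1/2<|c_l^Tw|<2$ for all $l$ and $(c_l^Tw)^3=1$ on $\mathcal W$. The loads vary so that $|m_2|/S$ stays bounded away from zero, and

$$0<\delta:=|m_0|/S\to0,\qquad\|s\|_1+|m_1|/S=o(\sqrt\delta),\qquad\arg(\bar m_0^3m_2)\to\varphi .$$

The condition on $m_1$ holds in the usual situation where $|m_1|$ and $|m_0|$ are comparable. Let $R(\varphi)$ be the distance from the origin to $\partial\mathcal D$ in direction $\varphi/3$. By Lemma 3,

$$y_{\min}:=\sqrt{\frac{|m_0m_2|}{R(\varphi)}}\quad\text{satisfies}\quad\frac2{\sqrt3}\sqrt{|m_0m_2|}\le y_{\min}\le2\sqrt{|m_0m_2|}. \tag{13}$$

**Theorem 4.** *Assume A1–A3 and A4′, and consider solutions with $u\in\mathcal B$.*

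*(a) Eventually the unmodified network has exactly two solutions. Their displacements are $z_\pm=\pm\sqrt{-m_0/m_2}\,(1+o(1))$.*

*(b) Let $0<y=o(S)$ and $y/y_{\min}\to\theta\in[0,\infty]$. If $\theta<1$, eventually all solutions are unstable. If $\theta>1$, eventually exactly one is attracting, and the Z-Bus method started from $u^\circ$ converges to it.*

*(c) Choose $\epsilon\in(0,\epsilon_0]$ arbitrarily along the sequence. The displacements $z$ of any solutions that are not unstable satisfy*

$$\liminf\ \min_\pm\frac{|z-z_\pm|}{|z_\pm|}\ \ge\ 1-\frac1{\sqrt3}.$$

*No larger constant is valid in general.*

The threshold has order $S\sqrt\delta$, whereas the conditions of [5]–[7] require $y$ of order $S$ or larger.

*Proof:* We pass to subsequences whenever limits are needed. Suppose $y=o(S)$, and put $h'=\max\{y/S,\sqrt\delta\}$. Then $\xi=O(\|s\|_1)=o(h')$ and $\epsilon=O(Sh')=o(h'^2)$.

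Since $w$ and $M$ are smooth in $\epsilon$, the vector $u^\circ$ differs from its value at $\epsilon=0$ by $O(\epsilon)$. The moments therefore change by $o(Sh'^2)$. Also $\beta=O(S\xi)$. Hence A4 holds with $h\asymp h'$ and $\hat\beta=\hat m_1=0$. In particular, $\eta=\hat y$ and $r=\overline{\hat m_0}$ are not both zero. Equation (4) gives

$$|c|=\lim|m_0m_2|/y^2,\qquad \arg c^3=\varphi\quad\text{if }c\ne0,\infty.$$

Theorem 3, its Step 3, and Lemma 3 now give (a) and the stability claims in (b).

For convergence from $u^\circ$, substitute $\zeta=\alpha\omega$ in (5). The recursion becomes $\omega\mapsto\bar\omega^2+c$, started at $0$. Its second iterate is the polynomial $(\omega^2+\bar c)^2+c$, whose critical points are $0$ and the preimages of $0$ under the first iterate. Fatou's theorem states that every attracting fixed point of a polynomial of degree at least two attracts a critical point [17, Thm. 8.6]. Thus the orbit of $0$ tends to the fixed point $\omega_*$ with $|\omega_*|<1/2$.

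To transfer this to (12), choose $\ell$ with $\xi=o(\ell)$ and $\ell=o(h)$, and use the norm $\max\{|z|,\|x\|/\ell\}$. Take a ball of radius $r_0h$ around the attracting solution. On this ball, the two block rows of the derivative of (12) have norms at most

$$|a(u)|/y+O(\ell/h)\le2|\omega_*|+O(r_0)+o(1)\qquad\text{and}\qquad O(\xi/\ell).$$

For a small fixed $r_0$, the map contracts the ball into itself. By Step 5 above, the iterate with a suitably large fixed index eventually lies in this ball. This proves (b).

For (c), it suffices by symmetry to consider a subsequence with $z/z_+\to\mu$ and $d:=|1-\mu|<1$. Then $|z|\asymp\sqrt\delta$. Equation (3b) gives $y|z|\le\Lambda S$, so $\epsilon\to0$. Step 1 now gives $u=u^\circ|_{\epsilon=0}+z\kappa+O(\epsilon+\xi|z|)$. Substitution in (3b) yields

$$y|z|=O(S\delta)+O(Sy).$$

Since $S=o(\sqrt\delta)$, it follows that $y=O(S\sqrt\delta)$. The preceding reduction therefore applies, and (b) excludes $\hat y=0$.

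Let $\omega$ and $\omega_+$ be the limits of $z/(h\alpha)$ and $z_+/(h\alpha)$. They satisfy $\omega-\bar\omega^2=c$ and $\bar\omega_+^2=-c$. The first case of Step 4 forces $|\omega|\le1/2$. Hence

$$|\mu^2-1|=\frac{|\omega|}{|\omega_+|^2}=\frac{|\mu|^2}{|\omega|}\ge2|\mu|^2 .$$

Using $|\mu|\ge1-d$, we obtain

$$d\ge\frac{2|\mu|^2}{1+|\mu|}\ge\frac{2(1-d)^2}{2-d}.$$

This is equivalent to $3(1-d)^2\le1$, which proves the bound.

For sharpness, take unity-power-factor loads with one phase slightly lighter than the other two, and let $\|s\|_1=o(\delta)$. Then $\varphi=\pi$. As $\theta\downarrow1$, we have $c\to-3/4$, $\omega\to-1/2$, and $\omega_+\to-\sqrt3/2$, after choosing $\alpha$ and the labeling of $z_\pm$. Thus $\mu\to1/\sqrt3$. ∎

### B. Compensation and damping

A natural response is to cancel the added admittance by a current injection, so that the fixed points solve the unmodified equations. Compensation of this kind is used in [4] and [18]. Consider all iterations of the form

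$$v\mapsto v-B(v)F_0(v), \tag{14}$$

where $B(v)$ is an invertible complex matrix that depends continuously on $v$. This includes $B=(Y+Y_{\rm c})^{-1}$ for any compensating matrix $Y_{\rm c}$, its damped versions, and repeated conversion of the loads into impedances.

The next two theorems are not asymptotic. They concern any solution of (3) with $\epsilon=0$ at which

$$q:=\|MD(u)\|<1,\qquad|a(u)|>|\beta(u)|+\frac{\sigma q^2}{1-q},\qquad\text{where }\sigma:=\sum_{\mathcal W}\frac{|s_l|}{|u_l|^2}. \tag{15}$$

By Step 3 in the proof of Theorem 3, both solutions in Theorem 4(a) eventually satisfy (15).

Condition (15) also covers large unbalance. On a fixed network, let $s=t s^0$ with $t\downarrow0$, and suppose $g_0(z)=\sum_{\mathcal W}s_l^0/(c_l^Tw+z)$ has only simple zeros. By (3), the displacements of solutions in $\mathcal B$ accumulate only at these zeros. Thus $|a(u)|\asymp t$, while the lower bound required in (15) is $O(t^2)$. Every solution in $\mathcal B$ then satisfies (15) for small $t$.

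**Theorem 5.** *Under A1–A3, a solution satisfying (15) is unstable for every iteration (14).*

*Proof:* By (15) and Lemma 2, interchanging the columns of $\Gamma(\tau)$ gives a strictly diagonally dominant matrix. Hence

$$\det\Gamma(\tau)\ne0\qquad\text{for }|\tau|\le1. \tag{16}$$

This determinant is real on $[0,1]$ and equals $-|a(u)|^2$ at $0$. Thus $\det\Gamma(1)<0$. The same continuity argument gives $\det(I-\mathbf{MD})>0$, in the notation of Lemma 2.

Keep $v$ fixed and take a small $\epsilon>0$. By (1) and Lemma 2, the real Jacobian determinant is

$$\det F_\epsilon'(v)=\frac{|\det(Y+\epsilon E)|^2}{y^2}\,\det(I-\mathbf{MD})\,\det(yI-\Gamma(1)).$$

By (18) in the Appendix, the first factor has a positive limit as $\epsilon\to0$. Therefore $\det F_0'(v)<0$.

As a real linear map, $B(v)$ has determinant $|\det B(v)|^2>0$. The product $B(v)F_0'(v)$ thus has negative determinant, and hence a negative real eigenvalue. The derivative $I-B(v)F_0'(v)$ of (14) has an eigenvalue greater than 1. ∎

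### C. An iteration that needs no grounding admittance

At $\epsilon=0$, the conjugate of (3b) is holomorphic in $u$. This suggests following a Z-Bus step at fixed displacement by one scalar Newton step:

$$\tilde u=C^Tw+z\kappa-M\,\overline{s/u},\qquad\Delta=\frac{\kappa^T(s/\tilde u)}{\kappa^T(s/\tilde u^2)},\qquad(u^+,z^+)=(\tilde u+\Delta\kappa,\ z+\Delta). \tag{17}$$

Every fixed point of (17) solves the unmodified equations. By the definition in Lemma 1, $Z_{\rm r}$ at $\epsilon=0$ is the upper-left block of the inverse of $\left[\begin{smallmatrix}Y&Ek\\k^TE&0\end{smallmatrix}\right]$. The iteration therefore needs one factorization in total and one linear solve per step.

**Theorem 6.** *Under A1–A3, every solution satisfying (15) is attracting for (17).*

*Proof:* At the solution, $\Delta=0$ and $d\Delta=-\kappa^T\bar D\,d\tilde u/\overline{a(u)}$. Consequently,

$$du^+=\kappa\,dz^++MD\,\overline{du},\qquad\kappa^T\bar D\,du^+=0 .$$

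Adjoin the conjugate equations. Suppose $(\mathbf u,\mathbf z)$ is an eigenvector with eigenvalue $1/\tau$, where $0<|\tau|\le1$. In the notation of Lemma 2,

$$\mathbf u=\mathbf{Pz}+\tau\mathbf{MDu},\qquad\mathbf P^T\mathbf{Du}=0 .$$

Eliminating $\mathbf u$ gives $\Gamma(\tau)\mathbf z=0$. By (16), $\mathbf z=0$, and then $\mathbf u=0$, a contradiction. ∎

## VI. Examples

### A. Balanced load behind a delta–delta transformer

Let a balanced slack bus feed a wye load of $s$ per phase through a delta–delta transformer with leakage admittance $y_t$. Take $E=I$. The zero-sequence impedance is $1/\epsilon$, and the other two sequence impedances equal $1/(y_t+\epsilon)$.

At a balanced solution of magnitude $V$, the map $x\mapsto D\bar x$ exchanges the zero and negative sequences and preserves the positive sequence. Its gain is $|s|/V^2$. Therefore

$$\rho=\frac{|s|}{V^2\sqrt{\epsilon\,|y_t+\epsilon|}},$$

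so the exponent in Theorem 2(b) is sharp.

The load transformer of the IEEE 37-bus feeder has $1/y_t=(0.09+j1.81)\%$. With this transformer and the value $\epsilon=10^{-6}|y_t|$ used in [1], the balanced solution is unstable once the wye load exceeds about $5.5\%$ of the rating. The actual feeder has only delta loads, so this does not conflict with the experiments in [1].

### B. A three percent unbalance

Neglect series impedance, so that $M=0$, and take phase loads $(1.03,1,1)$. Then $m_0=m_1=0.03$ and $m_2=3.03$. The two true displacements are $0.005\pm j0.099$. In both solutions, all phase voltage magnitudes are within $9\%$ of nominal.

Formula (13) predicts $y_{\min}=0.603$. The deltoid test with $m_1$ retained predicts $0.633$. For comparison, the exact real fixed points $z=-t$ satisfy

$$y=\frac{0.03/t+0.03+3.03\,t}{1-t^3}.$$

The attracting branch ends at the minimum of this expression on $(0,1)$, which is $y=0.634$. This fictitious shunt would draw $21\%$ of the total load at nominal voltage. The computed displacement there is $-0.099$, nearly perpendicular to both true displacements.

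## VII. Concluding Remarks

The safety of a small grounding admittance depends on whether the loads respond to the null space of the Y-Bus. If they do not, the limit $\epsilon\to0$ is regular. For wye constant-power loads in a floating zone, stability imposes a lower bound on $\epsilon$. When unbalance dominates, that bound rules out an accurate neutral displacement, while iteration (17) recovers the true solutions locally.

Theorems 3 and 4 are asymptotic, and Theorems 3–6 assume one floating zone and no constant-current loads. Thresholds for several interacting zones, and tests of (17) on full feeders, are left open.

## Appendix: Auxiliary Results

**Lemma 1.** *Assume A1–A2. Let $Q$ be a real basis matrix of $\ker(K^TE)$, and define*

$$Z_{\rm r}=Q\big(Q^T(Y+\epsilon E)Q\big)^{-1}Q^T,\qquad w=-KK^Te-Z_{\rm r}(b+\epsilon e).$$

*These are smooth on $[0,\epsilon_0]$, and (2) holds for $\epsilon>0$. There is $\lambda>0$ such that $KK^T+\operatorname{Re}Z_{\rm r}\succeq\lambda I$ on this interval. Moreover, with $n=K^T(Ev+e)$, the equation $F_\epsilon(v)=0$ is equivalent to*

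$$v=w+Kn-Z_{\rm r}Cf(C^Tv),\qquad\epsilon n+K^TCf(C^Tv)=0 .$$

*Proof:* The matrix $[K\ Q]$ is invertible, and

$$[K\ Q]^T(Y+\epsilon E)[K\ Q]=\operatorname{diag}\big(\epsilon I,\ Q^T(Y+\epsilon E)Q\big). \tag{18}$$

By A1, the second block has positive definite real part, including at $\epsilon=0$. A complex symmetric matrix with positive definite real part has an inverse with the same property [1, Lemma 1]. This gives smoothness and, by compactness, the bound $\lambda$. Inverting (18) and using $K^Tb=0$ gives (2).

Finally, write $v=K(n-K^Te)+Qx$. The equation $Q^TF_\epsilon=0$, solved for $x$, is the first stated equation. The equation $K^TF_\epsilon=0$ is the second. ∎

**Lemma 2.** *Assume A1–A3, and let $u=C^Tv$ have nonzero entries. Define $D=D(u)$, $q=\|MD\|$, $\sigma=\sum_{\mathcal W}|D_{ll}|$, and*

$$\mathbf P=\begin{bmatrix}\kappa&0\\0&\kappa\end{bmatrix},\qquad\mathbf M=\begin{bmatrix}M&0\\0&\bar M\end{bmatrix},\qquad\mathbf D=\begin{bmatrix}0&D\\\bar D&0\end{bmatrix}.$$

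*For $|\tau|q<1$, put $\Gamma(\tau)=\mathbf P^T\mathbf D(I-\tau\mathbf{MD})^{-1}\mathbf P$ and $\chi(\tau)=\det(yI-\tau\Gamma(\tau))$. Then*

$$\left\|\Gamma(\tau)-\begin{bmatrix}\tau\beta(u)&a(u)\\\overline{a(u)}&\tau\overline{\beta(u)}\end{bmatrix}\right\|\le\frac{\sigma q^2|\tau|^2}{1-q|\tau|}.$$

*For $\epsilon>0$,*

$$\det(I-\tau T'_\epsilon(v))=y^{-2}\det(I-\tau\mathbf{MD})\,\chi(\tau).$$

*For real $\tau$, the numbers $\chi(\tau)$, $\det\Gamma(\tau)$, and $\det(I-\tau\mathbf{MD})$ are real.*

*Proof:* The displayed approximation consists of the first two terms of the Neumann series. The remainder is bounded using $\|\mathbf P^T\mathbf D\|=\sigma$, $\|\mathbf{MD}\|=q$, and $\|\mathbf P\|=1$.

The derivative $x\mapsto ZCDC^T\bar x$ has the same nonzero eigenvalues, with multiplicity, as $x\mapsto C^TZCD\bar x$. By (2), the complexification of the latter is $(y^{-1}\mathbf{PP}^T+\mathbf M)\mathbf D$. The matrix determinant lemma gives the stated identity.

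For real $\tau$, each matrix in the last claim has the form $\left[\begin{smallmatrix}A_1&A_2\\\bar A_2&\bar A_1\end{smallmatrix}\right]$. Such a matrix represents a real linear map, so its determinant is real. ∎

**Lemma 3** (cf. [15], [16])**.** *Let $\psi(\omega)=\omega-\bar\omega^2$. If $c\in\mathcal D$, the equation $\psi(\omega)=c$ has four roots: one with $|\omega|<1/2$ and three with $|\omega|>1/2$. If $c$ lies outside the closure of $\mathcal D$, it has two roots, both with $|\omega|>1/2$. Each ray from the origin meets $\partial\mathcal D$ once, at a distance in $[1/4,3/4]$.*

*Proof:* If $\psi(\omega_1)=\psi(\omega_2)$ with $\omega_1\ne\omega_2$, then $|\omega_1+\omega_2|=1$. Hence $\psi$ is injective on $|\omega|\le1/2$, and $\mathcal D$ is the interior of the Jordan curve

$$\tfrac12e^{j\vartheta}-\tfrac14e^{-2j\vartheta}=\tfrac12e^{j\vartheta}\big(1-\tfrac12e^{-3j\vartheta}\big).$$

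This curve winds once around the origin, and its modulus lies in $[1/4,3/4]$. The derivative of its argument is $(1+\cos3\vartheta)/(8|\psi|^2)$, which is positive except at three points. This proves the statement about rays.

The Jacobian determinant of $\psi$ is $1-4|\omega|^2$, so every $c\notin\partial\mathcal D$ is a regular value. On large circles, $\psi-c$ has winding number $-2$. The roots with $|\omega|>1/2$ therefore outnumber those with $|\omega|<1/2$ by two. By injectivity, there is one root of the latter kind if $c\in\mathcal D$, and none otherwise. ∎
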